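\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\spn}{sp}

\title{A Short Proof of the Unified Trust Region Bound\\ with Hitting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Trust region methods in reinforcement learning optimize a surrogate objective, and their guarantees depend on a bound for its error. The classical bound diverges as the discount factor tends to one. Ma, Tang, Xia, Yang and Zhao obtained a bound in terms of Kemeny's constant that covers both the discounted and the average criterion. In this paper, we give a short and self-contained proof of their theorem, with the same constant and the same assumptions. First, we express the error through the difference of two value functions. Second, we bound the range of that difference by telescoping along a trajectory until it hits a random target state. The proof inverts no matrix, uses no eigenvalue, and treats both criteria at once. Finally, a variant of the second step gives a strictly smaller constant for every discount factor in $(0,1)$.
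\end{abstract}

\section{Introduction}

Trust region methods are among the standard tools of reinforcement learning (RL)~\cite{kakade,trpo,cpo}. They judge a candidate policy on the states visited by the current policy, so their analysis has to control the resulting error. With discount factor $\gamma$, the usual estimate carries the factor $\gamma/(1-\gamma)$~\cite{cpo}, which gives no information about the long-run average reward. For the average criterion, Zhang and Ross~\cite{zhang} showed that Kemeny's constant can take the place of this factor.

Ma et al.~\cite[Theorem~1]{ma} joined the two cases in one bound. Their proof compares the state distributions of the two policies. It writes the difference through a discounted fundamental matrix, and derives a closed form for that matrix from the mean first passage matrix. The closed form contains a further inverse, which is justified by a spectral radius argument and estimated by a Neumann series. The other unified treatment that we know, by Dai and Gluzman~\cite{dai}, works with group inverses and arrives at a different constant.

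In this paper, we prove the theorem of Ma et al.\ by comparing value functions instead. The error of the surrogate is controlled by the difference $u$ of the two value functions, and $u$ satisfies a Bellman equation whose reward is the expected advantage. There is no need to solve this equation, because only $\max u-\min u$ matters. A telescoping sum bounds this number by Kemeny's constant times the range of the undiscounted Bellman residual. The discount is then handled by the triangle inequality, which produces exactly the constant of~\cite{ma}.

Section~\ref{sec:main} states these steps and Appendix~\ref{app:main} proves them. Section~\ref{sec:sharp} improves the constant and is not needed for the theorem.

\section{Preliminaries}

\subsection{Average Reward MDPs}

We keep the setting of~\cite{ma}. A Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(s'\mid s,a)$, rewards $r(s,a)$ and an initial distribution $d_0$. A stationary stochastic policy $\pi$ induces a transition matrix $P_\pi$ and a vector $r_\pi$ of expected rewards. Each $P_\pi$ is assumed irreducible. Its stationary distribution is $d_\pi$, and the average reward is $\eta_\pi=d_\pi r_\pi$. Distributions are rows, functions are columns, and $e$ is the column of ones.

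Let $M_\pi(s,z)$ be the expectation of the first time $t\ge1$ at which the chain started in $s$ is in $z$. \textit{Kemeny's constant}~\cite{kemeny} is
\[
\kappa_\pi:=\sum_z d_\pi(z)M_\pi(s,z),
\]
which has the same value for all $s$.

\subsection{Discounted Reward MDPs}

For $0\le\gamma<1$, the discounted state distribution and the normalized return are
\[
d_{\pi,\gamma}:=(1-\gamma)\,d_0\sum_{t\ge0}\gamma^tP_\pi^t,
\qquad
\eta_{\pi,\gamma}:=d_{\pi,\gamma}r_\pi .
\]
We include the average criterion by setting $d_{\pi,1}:=d_\pi$ and $\eta_{\pi,1}:=\eta_\pi$. For $0\le\gamma\le1$, the centered value and advantage functions are
\begin{align*}
V_{\pi,\gamma}&:=\sum_{t\ge0}\gamma^tP_\pi^t(r_\pi-\eta_\pi e),\\
A_{\pi,\gamma}(s,a)&:=r(s,a)-\eta_\pi+\gamma\sum_{s'}P(s'\mid s,a)V_{\pi,\gamma}(s')-V_{\pi,\gamma}(s).
\end{align*}
As usual, the series is a Ces\`aro sum if $\gamma=1$ and the chain is periodic. These definitions give, for all $\gamma\in[0,1]$,
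\begin{align}
(I-\gamma P_\pi)V_{\pi,\gamma}&=r_\pi-\eta_\pi e, \label{eq:bellman}\\
d_{\pi,\gamma}(I-\gamma P_\pi)&=(1-\gamma)d_0, \label{eq:flow}\\
\eta_{\pi,\gamma}&=\eta_\pi+(1-\gamma)d_0V_{\pi,\gamma}. \label{eq:return}
\end{align}

\subsection{Trust Region Method}

From now on, $\pi$ and $\pi'$ are arbitrary policies, thought of as the current one and the candidate. The expected advantage $\bar A(s):=\E_{a\sim\pi'}[A_{\pi,\gamma}(s,a)]$ is, as a vector,
\begin{equation}\label{eq:adv}
\bar A=r_{\pi'}-\eta_\pi e-(I-\gamma P_{\pi'})V_{\pi,\gamma}.
\end{equation}
The \textit{surrogate objective} is $L_{\pi,\gamma}(\pi'):=d_{\pi,\gamma}\bar A$. This is the form used in the proofs of~\cite{ma}, and it equals the importance sampling form whenever the ratios $\pi'/\pi$ are defined. A trust region method maximizes it subject to a limit on
\[
\bar D:=\E_{s\sim d_{\pi,\gamma}}\big[D_{\mathrm{TV}}(\pi'\parallel\pi)[s]\big],
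\qquad
D_{\mathrm{TV}}(\pi'\parallel\pi)[s]:=\frac12\sum_a\big|\pi'(a\mid s)-\pi(a\mid s)\big|.
\]
The bound of Ma et al.\ involves the two constants
\[
\epsilon_\gamma:=\max_s|\bar A(s)|,
\qquad
\xi_\gamma:=\min\left\{\frac{\gamma}{1-\gamma},\ \left|\frac{\gamma(\kappa_{\pi'}-1)}{1-(1-\gamma)\kappa_{\pi'}}\right|\right\}.
\]
A fraction with denominator zero is left out of the minimum. In particular, $\xi_1=\kappa_{\pi'}-1$.

\section{Unified Trust Region Bound with Value Differences}\label{sec:main}

In this section, we obtain the bound from one identity and one inequality. Both hold for every $\gamma\in[0,1]$, so the average criterion requires no passage to the limit. We measure a function by its \textit{span}, $\spn(u):=\max u-\min u$. The span is a seminorm that vanishes on constants, and multiplication by a stochastic matrix does not increase it.

\subsection{General Formulation}

We begin with an exact expression for the error of the surrogate.

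\begin{proposition}\label{prop:identity}
Let $u=V_{\pi',\gamma}-V_{\pi,\gamma}$. Then $u-\gamma P_{\pi'}u$ differs from $\bar A$ by a constant, and
\[
\eta_{\pi',\gamma}-\eta_{\pi,\gamma}-L_{\pi,\gamma}(\pi')=\gamma\,d_{\pi,\gamma}(P_{\pi'}-P_\pi)u .
\]
\end{proposition}

The state distribution of $\pi'$ does not appear here. The right side is at most $\gamma\spn(u)\bar D$ in absolute value, so it remains to estimate $\spn(u)$.

\subsection{Policy Improvement Bound}

The estimate concerns a single Markov chain and an arbitrary function on it.

\begin{proposition}\label{prop:span}
Every $u:\mathcal S\to\mathbb R$ satisfies $\ \gamma\spn(u)\le\xi_\gamma\spn(u-\gamma P_{\pi'}u)$.
\end{proposition}

Kemeny's constant enters for the following reason. From any state, the chain needs $\kappa_{\pi'}-1$ steps on average to reach a target drawn from $d_{\pi'}$. The expected value of $u$ at the target does not depend on the start, and each step on the way lowers $u$ in expectation by a value of $u-P_{\pi'}u$.

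The two propositions yield the theorem.

\begin{theorem}[Ma et al.~\cite{ma}]\label{thm:main}
For all policies $\pi,\pi'$ and all $\gamma\in[0,1]$,
\[
\big|\eta_{\pi',\gamma}-\eta_{\pi,\gamma}-L_{\pi,\gamma}(\pi')\big|
\le 2\epsilon_\gamma\xi_\gamma\,\E_{s\sim d_{\pi,\gamma}}\big[D_{\mathrm{TV}}(\pi'\parallel\pi)[s]\big].
\]
\end{theorem}

The case $\gamma=1$ gives the upper and lower bounds for the average criterion. The estimate on state distributions that drives the original proof~\cite[Proposition~2]{ma} is not used, but it also follows from Proposition~\ref{prop:span}.

\begin{corollary}\label{cor:dist}
For all $\gamma\in[0,1]$, we have $D_{\mathrm{TV}}(d_{\pi',\gamma}\parallel d_{\pi,\gamma})\le\xi_\gamma\bar D$.
\end{corollary}

\section{Sharper Bound with the Discounted Criterion}\label{sec:sharp}

The proof of Proposition~\ref{prop:span} treats discounting as an error term. Keeping the discount along the path to the target gives a better constant. For $0<\gamma<1$, put
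\[
\zeta_\gamma:=\frac{\gamma}{1-\gamma}\cdot\frac{1-\gamma^{2(\kappa_{\pi'}-1)}}{1+\gamma^{2(\kappa_{\pi'}-1)}} .
\]

\begin{proposition}\label{prop:sharp}
For $0<\gamma<1$, every $u:\mathcal S\to\mathbb R$ satisfies $\ \gamma\spn(u)\le\zeta_\gamma\spn(u-\gamma P_{\pi'}u)$.
\end{proposition}

\begin{theorem}\label{thm:sharp}
For $0<\gamma<1$, Theorem~\ref{thm:main} and Corollary~\ref{cor:dist} hold with $\zeta_\gamma$ in place of $\xi_\gamma$. If $|\mathcal S|\ge2$, then
\[
\zeta_\gamma<\min\Big\{\frac{\gamma}{1-\gamma},\ \kappa_{\pi'}-1\Big\}\le\xi_\gamma .
\]
\end{theorem}

\begin{remark}
The factor $\xi_\gamma$ rises to $2(\kappa_{\pi'}-1)$ before it falls back to $\kappa_{\pi'}-1$ at $\gamma=1$. Ma et al.\ read this peak as an argument for the average criterion over a large discount factor. By Theorem~\ref{thm:sharp}, the peak can be removed: the factor $\kappa_{\pi'}-1$ is valid for every $\gamma$.
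\end{remark}

\begin{remark}
Proposition~\ref{prop:sharp} is an equality, for every $\gamma$, for the chain that alternates between two states. There $\kappa_{\pi'}=3/2$, $\zeta_\gamma=\gamma/(1+\gamma)$ and $\spn(u-\gamma P_{\pi'}u)=(1+\gamma)\spn(u)$.
\end{remark}

\section{Related Work}

Discounted policy improvement bounds go back to Kakade and Langford~\cite{kakade} and Schulman et al.~\cite{trpo}. The branch $\gamma/(1-\gamma)$ of Theorem~\ref{thm:main} is due to Achiam et al.~\cite{cpo}. The average case is due to Zhang and Ross~\cite{zhang}, who use the fundamental matrix. Proposition~\ref{prop:identity} is a rearrangement of the performance difference formula~\cite{kakade,cao} with the two policies exchanged, and we prove it directly.

The case $\gamma=1$ of Proposition~\ref{prop:span} is known. In dual form it underlies the perturbation bounds of Seneta~\cite{seneta} and Hunter~\cite{hunter}. Ortner~\cite{ortner} obtains such a bound on the span of the bias from an explicit solution of the Poisson equation in passage times, and Masoumian and Wright~\cite{masoumian} obtain one from ergodicity coefficients. The use of indicator rewards in Corollary~\ref{cor:dist} also appears in~\cite{ortner}. Our telescoping sum is Dynkin's formula, used in the spirit of the bound on the bias span by the diameter~\cite{jaksch}. What we add is the reduction of the whole unified theorem to this sum. The hitting time inequality~\eqref{eq:jensen} behind Proposition~\ref{prop:sharp} is standard too, but to our knowledge the constant $\zeta_\gamma$ is new.

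Dai and Gluzman~\cite{dai} view $d_{\pi',\gamma}$ as the stationary distribution of a chain with restarts, and apply a perturbation identity for its group inverse. Their factor is $\gamma$ times an ergodicity coefficient of that inverse. By duality it is the best constant in Proposition~\ref{prop:span} for the given chain, so their bound is at least as tight as ours, but it leaves the comparison with $\kappa_{\pi'}$ still to be made. Through Seneta's trace inequality they bound the factor by $\gamma\sum_{i\ge2}(1-\gamma\lambda_i)^{-1}$, where the $\lambda_i$ are the eigenvalues of $P_{\pi'}$ other than $1$. This involves Kemeny's constant of the restarted chain, and a further estimate is needed to reach $\xi_\gamma$. Compared with this route, ours needs neither the auxiliary chain, nor the group inverse, nor the trace inequality.

\section{Conclusion}

In this paper, we derived the unified trust region bound of Ma et al.\ from the Bellman equation, one telescoping sum and the triangle inequality. The matrix calculations become unnecessary once the error is written through a difference of value functions, since only the span of that difference is needed. The same viewpoint gives a smaller constant under discounting, which never exceeds the constant for the average criterion.

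\begin{thebibliography}{99}
\small

\bibitem{cpo} J.~Achiam, D.~Held, A.~Tamar, and P.~Abbeel. Constrained policy optimization. In \emph{ICML}, 2017.

\bibitem{bini} D.~Bini, J.~J. Hunter, G.~Latouche, B.~Meini, and P.~Taylor. Why is Kemeny's constant a constant? \emph{Journal of Applied Probability}, 55, 2018. arXiv:1711.03313.

\bibitem{cao} X.-R. Cao. \emph{Stochastic Learning and Optimization: A Sensitivity-Based Approach}. Springer, 2007.

\bibitem{dai} J.~G. Dai and M.~Gluzman. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

\bibitem{doyle} P.~G. Doyle. The Kemeny constant of a Markov chain. arXiv:0909.2636, 2009.

\bibitem{hunter} J.~J. Hunter. Mixing times with applications to perturbed Markov chains. \emph{Linear Algebra and its Applications}, 417:108--123, 2006.

\bibitem{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

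\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem{kemeny} J.~G. Kemeny and J.~L. Snell. \emph{Finite Markov Chains}. Van Nostrand, 1960.

\bibitem{ma} X.~Ma, X.~Tang, L.~Xia, J.~Yang, and Q.~Zhao. Average-reward reinforcement learning with trust region methods. In \emph{IJCAI}, 2021. arXiv:2106.03442.

\bibitem{masoumian} A.~Masoumian and J.~R. Wright. Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069, 2024.

\bibitem{ortner} R.~Ortner. A note on the bias and Kemeny's constant in Markov reward processes with an application to Markov chain perturbation. arXiv:2408.04454, 2024.

\bibitem{trpo} J.~Schulman, S.~Levine, P.~Moritz, M.~Jordan, and P.~Abbeel. Trust region policy optimization. In \emph{ICML}, 2015.

\bibitem{seneta} E.~Seneta. Sensitivity of finite Markov chains under perturbation. \emph{Statistics \& Probability Letters}, 17:163--168, 1993.

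\bibitem{zhang} Y.~Zhang and K.~W. Ross. On-policy deep reinforcement learning for the average-reward criterion. In \emph{ICML}, 2021. arXiv:2106.07329.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Preliminaries}

Write $d=d_{\pi,\gamma}$ and $K=\kappa_{\pi'}-1$. Let $\E_s$ denote expectation for the chain $(s_t)$ with transition matrix $P_{\pi'}$ and $s_0=s$. The hitting time $T_z:=\min\{t\ge0:s_t=z\}$ has a finite mean $m(s,z):=\E_s[T_z]$, since the chain is finite and irreducible. In this notation, the definition of Kemeny's constant reads
\begin{equation}\label{eq:kemeny}
\sum_z d_{\pi'}(z)\,m(s,z)=K\qquad\text{for every } s .
\end{equation}

For completeness, we recall the classical verification~\cite{doyle,bini}. Call the left side $k(s)$. The matrices $M_{\pi'}$ and $m$ agree off the diagonal, where $m$ vanishes only on the diagonal, and conditioning on the first step gives $M_{\pi'}(s,z)=1+(P_{\pi'}m)(s,z)$. Averaging over $s\sim d_{\pi'}$ gives $d_{\pi'}(z)M_{\pi'}(z,z)=1$. Averaging over $z\sim d_{\pi'}$ then gives $k=P_{\pi'}k$. By the maximum principle $k$ is constant, and its value is $\kappa_{\pi'}-1$.

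\subsection{Main Results}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Let $c=\eta_{\pi'}-\eta_\pi$. Equation~\eqref{eq:bellman} for $\pi'$ and equation~\eqref{eq:adv} give $\bar A=ce+(I-\gamma P_{\pi'})u$, which is the first claim. Multiplying by $d$,
\[
L_{\pi,\gamma}(\pi')=c+d(I-\gamma P_{\pi'})u .
\]
By~\eqref{eq:return} and~\eqref{eq:flow},
\[
\eta_{\pi',\gamma}-\eta_{\pi,\gamma}=c+(1-\gamma)d_0u=c+d(I-\gamma P_\pi)u .
\]
Subtracting gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
Let $g=u-P_{\pi'}u$. For all states $s$ and $z$,
\[
u(s)-u(z)=\E_s\sum_{t<T_z}\big(u(s_t)-u(s_{t+1})\big)=\E_s\sum_{t<T_z}g(s_t).
\]
The second equality holds term by term, because the event $\{t<T_z\}$ is determined by $s_0,\dots,s_t$. Sum and expectation may be exchanged because $m(s,z)<\infty$. The right side lies between $m(s,z)\min g$ and $m(s,z)\max g$. Averaging over $z\sim d_{\pi'}$ with~\eqref{eq:kemeny}, we get $K\min g\le u(s)-d_{\pi'}u\le K\max g$ for every $s$. Hence
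\[
\spn(u)\le K\spn(g).
\]

Now let $f=u-\gamma P_{\pi'}u$. The triangle inequality, applied to $u=f+\gamma P_{\pi'}u$ and to $\gamma g=f-(1-\gamma)u$, gives
\begin{align}
(1-\gamma)\spn(u)&\le\spn(f), \label{eq:first}\\
\gamma\spn(u)\le K\spn(\gamma g)&\le K\spn(f)+(1-\gamma)K\spn(u). \label{eq:second}
\end{align}
Put $\theta=\gamma-(1-\gamma)K=1-(1-\gamma)\kappa_{\pi'}$. Then $\theta\spn(u)\le K\spn(f)$ by~\eqref{eq:second}, and $-\theta\spn(u)\le(1-\gamma)K\spn(u)\le K\spn(f)$ by~\eqref{eq:first}. So $|\theta|\spn(u)\le K\spn(f)$. After multiplication by $\gamma$, this inequality and~\eqref{eq:first} give the two terms in $\xi_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any function $u$,
\[
\big((P_{\pi'}-P_\pi)u\big)(s)=\sum_a\big(\pi'(a\mid s)-\pi(a\mid s)\big)\sum_{s'}P(s'\mid s,a)u(s').
\]
The inner sums lie in $[\min u,\max u]$. The positive and the negative coefficients each have total mass $D_{\mathrm{TV}}(\pi'\parallel\pi)[s]$. Averaging over $s\sim d$ and using Proposition~\ref{prop:span}, we obtain
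\begin{equation}\label{eq:final}
\big|\gamma\,d(P_{\pi'}-P_\pi)u\big|\le\gamma\spn(u)\,\bar D\le\xi_\gamma\spn(u-\gamma P_{\pi'}u)\,\bar D .
\end{equation}
Take $u=V_{\pi',\gamma}-V_{\pi,\gamma}$. By Proposition~\ref{prop:identity}, the left side is the error to be bounded, and the last span equals $\spn(\bar A)\le2\epsilon_\gamma$.
\end{proof}

\subsection{Additional Results}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
For $B\subseteq\mathcal S$, let $u$ be the value function of $\pi'$ for the reward $\mathbf 1_B(s)$. By~\eqref{eq:bellman}, $(I-\gamma P_{\pi'})u$ differs from $\mathbf 1_B$ by a constant. Equation~\eqref{eq:flow} for both policies and~\eqref{eq:final} give
\[
(d_{\pi',\gamma}-d)\mathbf 1_B=(d_{\pi',\gamma}-d)(I-\gamma P_{\pi'})u=\gamma\,d(P_{\pi'}-P_\pi)u\le\xi_\gamma\bar D .
\]
Maximize over $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $f=u-\gamma P_{\pi'}u$, so that $u(s)=\E_s\sum_{t\ge0}\gamma^tf(s_t)$. If $f$ is constant, so is $u$, and there is nothing to prove. Otherwise, scale and shift $u$ so that $\min f=0$ and $\max f=1-\gamma$. Then $u$ and $1-u$ are the discounted values of the nonnegative, nonzero rewards $f$ and $1-\gamma-f$. Both are positive by irreducibility, so $\Delta:=\spn(u)$ lies in $(0,1)$.

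Let $v$ be either $u$ or $1-u$. Discard the rewards collected before $T_z$. The strong Markov property and Jensen's inequality give
\begin{equation}\label{eq:jensen}
v(s)\ge\E_s[\gamma^{T_z}]\,v(z)\ge\gamma^{m(s,z)}v(z).
\end{equation}
We use the logarithmic mean $\Lambda(x,y):=\int_0^1x^py^{1-p}\,dp$ of $x,y>0$. It satisfies $x-y=\Lambda(x,y)\log(x/y)$ and increases in each argument. By H\"older's inequality, $\Lambda(x,y)+\Lambda(x',y')\le\Lambda(x+x',y+y')$.

Let $s$ minimize $v$, and put $\ell=\log(1/\gamma)$. By~\eqref{eq:jensen},
\[
v(z)-\min v=\Lambda\big(v(z),v(s)\big)\log\frac{v(z)}{v(s)}\le\ell\,m(s,z)\,\Lambda(\max v,\min v).
\]
Averaging over $z\sim d_{\pi'}$ gives
\[
d_{\pi'}v-\min v\le\ell K\,\Lambda(\max v,\min v).
\]
Add these inequalities for $v=u$ and $v=1-u$. The left sides sum to $\Delta$, the two maxima to $1+\Delta$, and the two minima to $1-\Delta$. Therefore
\[
\Delta\le\ell K\,\Lambda(1+\Delta,1-\Delta)=\frac{\ell K\Delta}{\operatorname{artanh}\Delta},
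\]
that is, $\Delta\le\tanh(\ell K)=(1-\gamma^{2K})/(1+\gamma^{2K})$. Since $\spn(f)=1-\gamma$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For the first assertion, use Proposition~\ref{prop:sharp} instead of Proposition~\ref{prop:span} in~\eqref{eq:final}. If $|\mathcal S|\ge2$, then $K>0$. We have $\zeta_\gamma=\frac{\gamma}{1-\gamma}\tanh(K\log(1/\gamma))$, so the strict inequality follows from $\tanh x<\min\{1,x\}$ for $x>0$ and $\gamma\log(1/\gamma)\le1-\gamma$. Finally, $|\gamma-(1-\gamma)K|\le\max\{\gamma,(1-\gamma)K\}$. Hence the second term in $\xi_\gamma$, when present, is at least $\min\{K,\gamma/(1-\gamma)\}$.
\end{proof}

\end{document}
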